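# Unsupervised Fukunaga-Koontz transform of symmetric log-concave classes: the optimal approximation factor in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fukunaga-Koontz transform (FKT) finds the filters along which one of two equal-mean classes has the smallest variance relative to the pooled data. For Gaussian classes it can be computed without labels by L1-norm minimization. We determine what is lost without labels when the two class densities are only known to be symmetric about the origin and log-concave.

The smallest class variance can be approximated within an explicit factor that depends only on the priors, about 5.56 when they are equal. No unsupervised method guarantees a smaller factor in high dimension, whatever the sample size. A randomized algorithm attains this factor up to $1+\varepsilon$. Its time and sample size are polynomial in the dimension, with an exponent that depends on $\varepsilon$ and on a lower bound for the priors. For equal priors, the threshold for guaranteeing a discriminative filter is a variance ratio of about 10.11. The corresponding threshold for the L1-norm minimizer is $17+12\sqrt2\approx33.97$.

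*Keywords:* Fukunaga-Koontz; Common spatial patterns; L1-PCA; Projection pursuit; Log-concave mixtures

## 1. Introduction

Two classes with the same mean can often be told apart by their power along a suitable direction. The Fukunaga-Koontz transform (FKT) [1], known in EEG analysis as common spatial patterns [2], finds the best such directions. It is computed from the class covariance matrices, and so it needs labeled data.

Camargo, Martín-Clemente, Hornillo-Mellado and Zarzoso [3] showed that labels are unnecessary for Gaussian classes: the extreme FKT directions minimize the mean absolute value of the whitened projection. They reported good results on non-Gaussian data and left that case open. The difficulty is that one non-Gaussian population can imitate two. A peaked, heavy-tailed projection may come from two classes of different power, or from a single Laplace source. One would like to know how much of the FKT can be recovered when the class shapes are unknown, and at what computational cost.

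We answer both questions for two symmetric log-concave classes. We give a criterion whose minimization approximates the supervised optimum within an explicit factor (Theorem 1). We attain that factor in polynomial time, for any fixed accuracy and any fixed lower bound on the priors (Theorem 2). We then prove that no method can improve it (Theorem 3). In this worst-case sense, the statistical and computational limits coincide. We also find the exact range in which the L1-norm minimizer is guaranteed to be discriminative (Proposition 1).

The computation needs a new tool, since L1-norm minimization is NP-hard to approximate for general data [4]. We show that, under a Poincaré inequality, a list of polynomially many directions approximately reproduces any fixed number of moments of *every* projection (Theorem 4). If the pooled data violate that inequality, the violating polynomial reveals the labels.

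The closest earlier result is due to Bakshi et al. [5, Theorem 1.4]. For two equiprobable centered classes with variance ratio below $\delta^3$ in some direction, they find a direction with ratio $O(\delta)$ in quasi-polynomial time. Their classes must be nearly product distributions up to an affine map, though not necessarily symmetric or log-concave. For symmetric log-concave classes, we obtain polynomial time and a linear dependence with the optimal constant. Well-separated centered Gaussians are clustered in polynomial time in [6]. Dimension-free moment certificates for log-concave laws are given in [7]. Regimes in which a mixture of log-concave laws can be log-concave, or can be separated by a quadratic classifier, are identified in [8].

Several ideas are borrowed. We use the recent proof of the Kannan-Lovász-Simonovits conjecture [9,10] and the robust covariance estimator of [11]. Iterating a Poincaré inequality to bound moment tensors follows [12]. Contracting a tensor with Gaussian vectors that happen to correlate with a target comes from [13], and our greedy choice of a subspace follows [14]. Lemma 1 refines classical moment comparisons with the exponential law [15].

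Section 2 lists the hypotheses, and Section 3 reviews the FKT and the L1-norm criterion. Section 4 states the main results, and Section 5 describes the algorithm. Section 6 works out the extremal models, and Section 7 concludes. The longer proofs are in the Appendices.

## 2. Preliminaries: Notation and basic hypotheses

We write $\dagger$ for transposition, $(x)_+=\max(x,0)$, and $\Pi_S$ for the orthogonal projector onto a subspace $S$. The following hypothesis is used throughout.

**(H)** The vector $X\in\mathbb R^p$ is drawn from class $\mathcal C_i$ with probability $P_i>0$, $i=1,2$. Each class has a density that is even and log-concave.

Examples are centered Gaussians, uniform laws on symmetric convex bodies, and invertible linear mixtures of independent Laplace or logistic sources. The two classes may have unrelated shapes. Their covariances are $\Sigma_1,\Sigma_2$, and $\Sigma=P_1\Sigma_1+P_2\Sigma_2$. The data are *white* if $\Sigma=I$.

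We use four known facts about a random vector with a log-concave density.

**(F1)** Its projections are log-concave. A centered log-concave variable $Y$ of variance $\sigma^2$ has density at most $1/\sigma$, and $\Pr(|Y|>t\sigma)\le e^{1-t}$ [16].

**(F2)** Polynomials $g$ of degree at most $r$ satisfy $\mathrm Eg^4\le C_r(\mathrm Eg^2)^2$, where $C_r$ depends only on $r$ [17].

**(F3)** If its covariance is at most $sI$, then $\operatorname{Var}f\le C_0s\,\mathrm E\|\nabla f\|^2$ for smooth square-integrable $f$, with $C_0$ universal [9, Theorem 1.1].

**(F4)** For each $\varepsilon>0$ there are $\eta'\in(0,1)$ and a polynomial-time estimator $\hat S$ of its covariance $S$ with the following property. Given a sample of polynomial size in which a fraction $\eta'$ is arbitrarily replaced, $(1-\varepsilon)S\preceq\hat S\preceq(1+\varepsilon)S$ with probability at least $0.99$.

Fact (F4) is [11, Theorem 1.2] with $k=4$. That theorem requires $C(\mathrm E(u^\dagger X)^2)^2-\mathrm E(u^\dagger X)^4$ to be a sum of squares in $u$, for centered $X$ and a fixed $C$. To check this, take $X$ white. By (F3), $4C_0\|A\|_F^2-\operatorname{Var}(X^\dagger AX)$ is a nonnegative quadratic form in the symmetric matrix $A$. Substituting $A=uu^\dagger$ gives the requirement with $C=1+4C_0$.

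## 3. The Fukunaga-Koontz transform and the L1-norm criterion

The normalized class variances of a filter $w\neq0$ are

$$\sigma_i^2(w)=\frac{w^\dagger\Sigma_iw}{w^\dagger\Sigma w},\qquad P_1\sigma_1^2(w)+P_2\sigma_2^2(w)=1 .$$

We measure a filter by $\min_i\sigma_i^2(w)$, since the classes cannot be named without labels. This quantity is at most 1, with equality exactly when the two variances agree. We call $w$ *discriminative* if it is below 1. For equal priors, a value $\lambda$ corresponds to the variance ratio $(2-\lambda)/\lambda$.

Let $\lambda_{i,1}\le\dots\le\lambda_{i,p}$ be the eigenvalues of $\Sigma^{-1}\Sigma_i$. The FKT filters are the corresponding eigenvectors, so the supervised optimum is $\min_i\lambda_{i,1}$.

For white data, the single-direction criterion of [3] is $D(w)=\mathrm E|w^\dagger X|$, minimized over $\|w\|=1$. Put $b(w)=P_1\sigma_1(w)+P_2\sigma_2(w)$. Then $b(w)<1$ exactly when $w$ is discriminative.

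**Proposition 1.** *(i) Under (H), with white data, every global minimizer $w$ of $D$ satisfies $b(w)\le\sqrt{3/2}\,\min b$. It is therefore discriminative if $\min b<\sqrt{2/3}$.*

*(ii) Let $\sigma_1,\sigma_2>0$ satisfy $\sum P_i\sigma_i^2=1$ and $\sum P_i\sigma_i>\sqrt{2/3}$. There is a model satisfying (H), with $\Sigma_i=\operatorname{diag}(\sigma_i^2,1)$, in which $D$ is minimized only by the non-discriminative filters $\pm e_2$.*

For equal priors, $b<\sqrt{2/3}$ means $\sigma_1\sigma_2<1/3$, that is, a variance ratio above $17+12\sqrt2$.

## 4. Main contribution: The optimal unsupervised FKT

Let $\Gamma_k(u)=1-e^{-u}\sum_{j<k}u^j/j!$, and let $G$ have distribution function $\Gamma_2$. For $0<P<1$ define $u_P$ and $\lambda_*(P)$ by

$$\Gamma_2(u_P)=P,\qquad \lambda_*(P)=\frac{\Gamma_4(u_P)}{P}=\frac16\,\mathrm E\{G^2\mid G\le u_P\}. \tag{1}$$

The function $\lambda_*$ increases from 0 to 1.

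We replace the absolute value by the family of contrasts

$$\psi_q(y)=(q^2-3y^2)\,\mathbf 1\{|y|\le q\},\qquad q>0 .$$

The mean of $\psi_q$ under a Laplace law of variance $s>0$ is

$$\Phi(q,s)=\mathrm E(q^2-sG^2/2)_+=q^2\Gamma_2(u)-3s\,\Gamma_4(u),\qquad u=q\sqrt{2/s}. \tag{2}$$

With $\Phi(q,0)=q^2$, this is continuous and strictly decreasing in $s\ge0$.

**Lemma 1.** *If $Y$ has an even log-concave density with variance $\sigma^2$, then*

$$(q^2-3\sigma^2)_+\le\mathrm E\psi_q(Y)\le\Phi(q,\sigma^2),\qquad \frac{\sigma}{\sqrt2}\le\mathrm E|Y|\le\frac{\sqrt3\,\sigma}{2}.$$

For white data and $\|w\|=1$, our criterion is

$$L(w)=\sup\{s\ge0:\ \mathrm E\psi_q(w^\dagger X)\le\Phi(q,s)\ \text{ for all }q>0\}. \tag{3}$$

It uses neither labels nor priors, yet it tracks the smaller class variance.

**Theorem 1.** *Under (H), with white data, every unit vector $w$ satisfies*

$$\min_i\sigma_i^2(w)\le L(w)\le\min_i\frac{\sigma_i^2(w)}{\lambda_*(P_i)}. \tag{4}$$

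*The same holds for any finite number of even log-concave classes.*

The proofs of Lemma 1 and Theorem 1 are in Appendix A. Minimizing $L$ thus loses at most the factors $1/\lambda_*(P_i)$. Our main result achieves this from samples, for the whole filter bank.

**Theorem 2.** *Fix $\alpha\in(0,1/2]$ and $\varepsilon\in(0,1)$. There are a constant $c=c(\alpha,\varepsilon)$ and a randomized algorithm with the following property. For every two-class model satisfying (H) with $P_1,P_2\ge\alpha$, it uses at most $(2p)^c$ unlabeled samples and operations. With probability at least $0.9$, it returns filters $w_1,\dots,w_p$, orthonormal with respect to the sample covariance, such that*

$$\min_i\sigma_i^2(w_m)\le(1+\varepsilon)\min_i\frac{\lambda_{i,m}}{\lambda_*(P_i)},\qquad m=1,\dots,p. \tag{5}$$

*There is also $\lambda_0(\alpha,\varepsilon)>0$ such that, if $\min_i\lambda_{i,1}\le\lambda_0$, the denominators in (5) can be replaced by 1.*

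Operations are counted in real arithmetic, with Gaussian draws and eigendecompositions at polynomial cost. No condition number enters. The exponent $c$ is obtained by a compactness argument, and we do not estimate it.

**Theorem 3.** *Let $P\in(0,1)$, $t\in(0,1)$ and $p\ge2$. Consider any rule, possibly randomized, that selects a filter $w$ with full knowledge of the law of $X$. There is a model satisfying (H), with $P_1=P$ and $\lambda_{1,1}=\lambda_*(P)$, for which*

$$\Pr\{\min_i\sigma_i^2(w)<1-t\}\le\frac1{pt}.$$

In this model $\lambda_{1,1}/\lambda_*(P_1)=1$. Hence, for $m=1$, the factor $1+\varepsilon$ in (5) cannot be replaced by any constant below 1 uniformly in $p$.

Theorems 2 and 3 also identify a sharp threshold. If some class has an FKT eigenvalue below $\lambda_*(P_i)$ by a fixed margin, a filter with $\min_i\sigma_i^2$ bounded away from 1 is found in polynomial time. At $\lambda_*(P_i)$ itself, no method can guarantee this as $p$ grows.

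## 5. Algorithm

### 5.1. Preprocessing

Draw $N$ samples, append their negatives, and whiten the $2N$ points with their own covariance. Their empirical law is exactly centered and white. We write $\hat{\mathrm E}$ and $\widehat{\operatorname{Var}}$ for its expectation and variance.

### 5.2. Global search over all projections

**Theorem 4.** *Fix an integer $r\ge3$ and numbers $\Lambda,\varepsilon>0$. Let $Z\in\mathbb R^p$ be centered and white, with finite moments, and suppose that*

$$\operatorname{Var}f(Z)\le\Lambda\,\mathrm E\|\nabla f(Z)\|^2\quad\text{for all polynomials of degree at most }r. \tag{6}$$

*From the moment tensors of $Z$ up to order $r$, a randomized algorithm computes a list of unit vectors in $(2p)^{c(r,\Lambda,\varepsilon)}$ operations. With probability at least $1/2$, for every unit vector $v$ the list contains a vector $w$ with*

$$|\mathrm E(w^\dagger Z)^j-\mathrm E(v^\dagger Z)^j|\le\varepsilon,\qquad j=1,\dots,r.$$

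The proof is in Appendix B. By (F3), the theorem applies to every centered white log-concave vector, symmetric or not.

### 5.3. Algorithm for the filter bank

Appendix C fixes constants $r,\Lambda,\theta$ and a polynomial $F$ in $r$ variables, all depending only on $\alpha$ and $\varepsilon$. The polynomial approximates a truncated form of $L$ in terms of moments. Put

$$\hat F(w)=F\big(\hat{\mathrm E}(w^\dagger X),\dots,\hat{\mathrm E}(w^\dagger X)^r\big),$$

and let $V_m$ be the orthogonal complement of $w_1,\dots,w_{m-1}$.

1. Maximize $\widehat{\operatorname{Var}}f/\hat{\mathrm E}\|\nabla f\|^2$ over nonconstant polynomials of degree at most $r$. This is a generalized eigenvalue problem. If the maximum exceeds $\Lambda$, divide $\mathbb R^p$ into two cells by the sign of $f-\hat{\mathrm E}f$, and go to Step 4.
2. For $m=1,\dots,p$, apply Theorem 4 to the empirical law projected onto $V_m$. Merge the lists from $\lceil\log_2(100p)\rceil$ independent runs, and let $w_m$ minimize $\hat F$ over the result.
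3. If $\hat F(w_1)>\theta$, return $w_1,\dots,w_p$. Otherwise, divide $\mathbb R^p$ into two cells according to whether $|w_1^\dagger x|\le\theta^{1/4}$.
4. Draw fresh samples and apply (F4) in each cell, obtaining $\hat\Sigma_1,\hat\Sigma_2$. For $m=1,\dots,p$, let $w_m$ minimize $\min_iw^\dagger\hat\Sigma_iw$ over unit vectors in $V_m$. Return these filters.

#### 5.3.1. Interpretation of the method

Each class satisfies a Poincaré inequality. A polynomial that strongly violates it for the pooled data must be nearly constant on each class, so it serves as a label. If there is no such polynomial, Theorem 4 reduces the nonconvex search to a finite list.

That list is not tied to $L$. The L1 norm is also continuous on the compact family of laws in Appendix C. Choosing $F$ to approximate it gives a global minimizer of $D$, to any fixed additive accuracy, whenever Step 2 is reached.

## 6. Assessment on explicit models

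### 6.1. Laplace data: proof of Theorem 3

Let $\varphi(y)=e^{-\sqrt2|y|}/\sqrt2$ be the Laplace density of unit variance. Cut it horizontally at the height $h=\varphi(u_P/\sqrt2)$:

$$\varphi=P\varphi_1+(1-P)\varphi_2,\qquad \varphi_1=\frac{(\varphi-h)_+}{P},\qquad \varphi_2=\frac{\min(\varphi,h)}{1-P}.$$

Both pieces are even and log-concave. For $\varphi_1$, use that $x\mapsto\log(e^x-h)$ is increasing and concave.

The density $\varphi$ is that of $UG/\sqrt2$, with $U$ uniform on $[-1,1]$ and independent of $G$. The upper piece corresponds to the event $G\le u_P$. Hence $\varphi_1$ is a probability density with variance $\lambda_*(P)$, and $\varphi_2$ has variance above 1.

In model $k\in\{1,\dots,p\}$, the coordinates are independent within each class. Coordinate $k$ has density $\varphi_i$ in class $i$, and all others have density $\varphi$. All $p$ models give the same white law of $X$, so the law of the selected unit vector $w$ does not depend on $k$.

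Some $k$ satisfies $\mathrm E(e_k^\dagger w)^2\le1/p$. In that model, $\lambda_{1,1}=\lambda_*(P)$, while $\sigma_1^2(w)\ge1-(e_k^\dagger w)^2$ and $\sigma_2^2(w)\ge1$. Markov's inequality completes the proof. ∎

**Table 1.** Threshold and optimal factor, computed from (1).

| Prior $P$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|---|
| $\lambda_*(P)$ | 0.0219 | 0.0668 | 0.180 | 0.379 | 0.605 |
| $1/\lambda_*(P)$ | 45.7 | 15.0 | 5.56 | 2.64 | 1.65 |

For equal priors, the threshold is the variance ratio $(2-\lambda_*)/\lambda_*\approx10.11$.

### 6.2. Uniform classes with Laplace interference: proof of Proposition 1(ii)

In class $i$, let the first coordinate be uniform and centered, with variance $\sigma_i^2$. Let the second be an independent Laplace variable $\xi$ of unit variance. Take a unit vector $w=(c,s)^\dagger$ with $cs\ne0$, and put $a=\sqrt3\,\sigma_i|c|$ and $\beta=|s|/\sqrt2$.

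Since $\mathrm E|x+s\xi|=|x|+\beta e^{-|x|/\beta}$, averaging over the first coordinate gives

$$\mathrm E\{|w^\dagger X|\mid\mathcal C_i\}=\frac a2+\frac{\beta^2}{a}\big(1-e^{-a/\beta}\big)\ge\sqrt{\frac{a^2}4+\beta^2}.$$

After squaring, the inequality reduces to $2\sinh(x/2)\ge x$ with $x=a/\beta$. It extends to $cs=0$ by continuity. The triangle inequality in $\mathbb R^2$ now yields

$$D(w)^2\ge\tfrac34\Big(\sum_iP_i\sigma_i\Big)^2c^2+\tfrac12s^2 .$$

For $c\ne0$, this exceeds $1/2=D(e_2)^2$. ∎

For instance, take equal priors and a variance ratio of 20. In this model the L1-norm minimizer selects pure interference. For small $\varepsilon$, Theorem 2 guarantees a filter with ratio above 2.7 in this and every other model satisfying (H) with the same priors and optimal ratio.

## 7. Conclusions

For two symmetric log-concave classes, the worst-case cost of computing the leading FKT filter without labels is the factor $1/\lambda_*(P)$. This factor is attained in polynomial time, at any fixed accuracy and for priors bounded below. The L1-norm criterion also tolerates unknown class shapes, but for equal priors it needs more than three times the optimal variance ratio.

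The algorithm is a proof of tractability and is not proposed for practical use. It remains open to find a fast method with the same guarantee, to extend Theorem 2 to more classes, and to determine the optimal factor without symmetry.

## Appendix A. Proofs of Lemma 1, Theorem 1 and Proposition 1(i)

**Proof of Lemma 1.** Convolve with a Gaussian whose variance tends to zero. The quantities in the lemma converge, so we may assume that the density is $\varphi=e^{-W}$, with $W$ even, convex and real analytic. Then $W'>0$ on $(0,\infty)$.

We use Khintchine's representation $Y=UR$ in law. Here $U$ is uniform on $[-1,1]$, and $R>0$ is independent of $U$ with density $f_R(x)=-2x\varphi'(x)$. Integrating over $U$ gives

$$\mathrm ER^2=3\sigma^2,\qquad \mathrm E\psi_q(Y)=\mathrm E(q^2-R^2)_+,\qquad \mathrm E|Y|=\tfrac12\mathrm ER. \tag{A.1}$$

For a Laplace law of variance $s$, $R$ has the law of $G\sqrt{s/2}$, which proves (2). Jensen's inequality gives the lower bound on $\mathrm E\psi_q(Y)$ and the upper bound on $\mathrm E|Y|$.

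For the other two bounds, fix $x>0$. Put $\ell=xW'(x)$ and $c=2\varphi(x)e^\ell/W'(x)$. By convexity, $\varphi(y)\le\varphi(x)e^{-W'(x)(y-x)}$ for all $y$. The distribution function $F_R$ of $R$ therefore satisfies

$$F_R(x)=2\int_0^x(\varphi(y)-\varphi(x))\,dy\le c\,\Gamma_2(\ell),$$

$$1-F_R(x)=2x\varphi(x)+2\int_x^\infty\varphi(y)\,dy\le c\,(1-\Gamma_2(\ell)).$$

Also, $xf_R(x)=c\,\ell^2e^{-\ell}$.

Define $\Theta$ on $[0,1]$ by $\Theta(\Gamma_2(u))=u^2e^{-u}$ and $\Theta(1)=0$. Its derivative at $\Gamma_2(u)$ is $2-u$, so it is concave and nonnegative. Its tangent at $\Gamma_2(\ell)$ thus has the form $z\mapsto a_1z+a_0(1-z)$ with $a_0,a_1\ge0$. Hence

$$\Theta(F_R(x))\le a_1F_R(x)+a_0(1-F_R(x))\le c\,\Theta(\Gamma_2(\ell))=xf_R(x). \tag{A.2}$$

Let $u(x)=\Gamma_2^{-1}(F_R(x))$. Then $ue^{-u}u'=f_R$, and (A.2) gives $u'/u\ge1/x$. So $u(x)/x$ is nondecreasing.

The variable $R_0=\sigma u(R)/\sqrt2$ has the law of $\sigma G/\sqrt2$, and $\mathrm ER_0^2=\mathrm ER^2$. Since $R_0/R$ is a continuous nondecreasing function of $R$, there is $x_*>0$ with $(R_0-R)(R-x_*)\ge0$. For a convex function $h$ on $(0,\infty)$ with right derivative $h'$, it follows that

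$$h(R_0^2)-h(R^2)\ge h'(R^2)(R_0^2-R^2)\ge h'(x_*^2)(R_0^2-R^2).$$

The right side has mean zero. Taking $h(z)=(q^2-z)_+$ and $h(z)=-\sqrt z$, and using (A.1), proves the remaining bounds. ∎

**Proof of Theorem 1.** Let $Y=w^\dagger X$. By Lemma 1 and monotonicity of $\Phi$,

$$\mathrm E\psi_q(Y)\le\sum_iP_i\,\Phi(q,\sigma_i^2)\le\Phi\big(q,\min_i\sigma_i^2\big). \tag{A.3}$$

This is the lower bound in (4). Now suppose $s>\sigma_i^2/\lambda_*(P_i)$, and choose $q=u_{P_i}\sqrt{s/2}$. Every class contributes a nonnegative amount to $\mathrm E\psi_q(Y)$. By Lemma 1, (1) and (2),

$$\mathrm E\psi_q(Y)\ge P_i(q^2-3\sigma_i^2)>P_i\big(q^2-3s\lambda_*(P_i)\big)=\Phi(q,s). \tag{A.4}$$

Thus $s$ is not admissible in (3). The number of classes played no role. ∎

**Proof of Proposition 1(i).** Lemma 1 gives $b/\sqrt2\le D\le\sqrt3\,b/2$ on the unit sphere. Compare a minimizer of $D$ with a minimizer of $b$. ∎

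## Appendix B. Proof of Theorem 4

Let $T$ be a symmetric tensor of order $j\ge2$. For $a+b=j$ with $a,b\ge1$, let $\|T\|_{a,b}$ be its spectral norm as a $p^a\times p^b$ matrix. Let $\mathsf N(T)$ be the largest of these norms.

Write $T[u]$ for the contraction of one index with $u$, and $T[u^l]$ for $l$ such contractions. Directly from the definition,

$$\|T[u^l]\|_F\le\|u\|^l\,\mathsf N(T)\quad(1\le l<j),\qquad \mathsf N(T[u])\le\|u\|\,\mathsf N(T)\quad(j\ge3). \tag{B.1}$$

Let $K_j$ be the cumulant tensor of $Z$ of order $j$. Then $k_j(u)=K_j[u^j]$ is the $j$th cumulant of $u^\dagger Z$, and $\nabla k_j(u)=jK_j[u^{j-1}]$.

### B.1. The cumulant tensors are bounded

We claim that $\mathsf N(K_j)\le B$ for $3\le j\le r$, where $B\ge1$ depends only on $r$ and $\Lambda$.

Let $k(\tau)=\log\mathrm Ee^{\tau^\dagger Z}$, as a formal power series. Define symmetric tensor-valued polynomials $H_a$ by

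$$e^{\tau^\dagger x-k(\tau)}=\sum_{a\ge0}\frac{\langle\tau^{\otimes a},H_a(x)\rangle}{a!}.$$

Then $H_0=1$ and $\mathrm EH_a(Z)=0$ for $a\ge1$. For a symmetric tensor $A$, differentiation gives $\partial_l\langle A,H_a\rangle=a\langle A[e_l],H_{a-1}\rangle$. Since $\sum_l\|A[e_l]\|_F^2=\|A\|_F^2$, induction with (6) yields

$$\mathrm E\langle A,H_a(Z)\rangle^2\le\Lambda^a(a!)^2\|A\|_F^2,\qquad a\le r.$$

By Cauchy-Schwarz, the $p^a\times p^b$ matrix $C_{ab}=\mathrm E\{H_a(Z)\otimes H_b(Z)\}$ has spectral norm at most $\Lambda^{(a+b)/2}a!\,b!$ for $a,b\le r$.

Multiplying two generating series and taking expectations gives

$$k(\tau+\tau')-k(\tau)-k(\tau')=\log\Big(1+\sum_{a,b\ge1}\frac{\langle\tau^{\otimes a}\otimes\tau'^{\otimes b},C_{ab}\rangle}{a!\,b!}\Big).$$

Compare the terms of degree $a$ in $\tau$ and $b$ in $\tau'$. The $p^a\times p^b$ matrix of $K_{a+b}$ is a finite linear combination of Kronecker products of matrices $C_{a'b'}$, symmetrized separately in row and column indices. The coefficients depend only on $a$ and $b$. Spectral norms multiply under Kronecker products, and symmetrization is an orthogonal projection. The claim follows.

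### B.2. All gradients lie near a few small subspaces

Fix $\kappa\in(0,1/4]$, to be chosen last. Choose $\delta\in(0,1)$ with $((1+\delta)^r-1)B\le\kappa$ and $rB\delta\le\kappa$. Put

$$\rho=\sqrt{2\log(4rp^r)},\qquad t=\rho/\delta .$$

We use the Gaussian series inequality [18, Theorem 1.5]. For $d_1\times d_2$ matrices $T_l$ and a standard Gaussian vector $z$,

$$\Pr\Big\{\Big\|\sum_lz_lT_l\Big\|\ge x\Big\}\le(d_1+d_2)e^{-x^2/(2s^2)},\qquad s^2=\max\Big\{\Big\|\sum_lT_lT_l^\dagger\Big\|,\Big\|\sum_lT_l^\dagger T_l\Big\|\Big\}.$$

Let $T$ be symmetric of order between 3 and $r$. The $p^a\times p^b$ matrix of $T[z]$ is such a series, with $s=\max\{\|T\|_{a,b+1},\|T\|_{a+1,b}\}\le\mathsf N(T)$. By a union bound over $a$, the symmetric set

$$\mathcal K=\{z:\ \mathsf N(T[z])\le\rho\,\mathsf N(T)\}$$

has Gaussian measure at least $1/2$.

Translating a symmetric set by a vector $y$ multiplies its Gaussian measure by at least $e^{-\|y\|^2/2}$. So for each $\|u\|\le1$, a standard Gaussian vector $g$ lies in $tu+\mathcal K$ with probability at least $e^{-t^2/2}/2$. On this event,

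$$\mathsf N\big(T[g/t]-T[u]\big)\le\delta\,\mathsf N(T). \tag{B.2}$$

A *trial* for order $j$ consists of three operations.

- Contract $K_j$ successively with $g_1/t,\dots,g_{j-2}/t$, for independent standard Gaussian vectors $g_l$, obtaining a symmetric matrix $M$.
- Let $E$ be the span of the eigenvectors of $M$ whose eigenvalues exceed $2\kappa$ in absolute value.
- Keep $E$ if $\dim E\le B^2/\kappa^2$.

Fix $\|u\|\le1$. With probability at least $\pi_0=(e^{-t^2/2}/2)^r$, inequality (B.2) holds at every contraction, with $T$ the current tensor. Note that $1/\pi_0$ is polynomial in $p$.

On this event, let $d_l$ be the $\mathsf N$-distance of the current tensor from $K_j[u^l]$ after $l$ contractions. By (B.1) and (B.2), $d_l\le d_{l-1}+\delta(B+d_{l-1})$. Therefore $\|M-H\|\le\kappa$, where $H=K_j[u^{j-2}]$.

Since $\|H\|_F\le B$, Weyl's inequality shows that $E$ is kept. Moreover, $\|Hu-Mu\|\le\kappa$ and $\|\Pi_{E^\perp}Mu\|\le2\kappa$. Thus $Hu=K_j[u^{j-1}]$ is within $3\kappa$ of $E$.

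Run $\lceil\pi_0^{-1}(p\log(3/\delta)+\log(4r))\rceil$ trials for each $j=3,\dots,r$, and let $\mathcal E$ collect the kept subspaces. The unit ball has a $\delta$-net of size at most $(3/\delta)^p$, and $u\mapsto K_j[u^{j-1}]$ is $rB$-Lipschitz on it. By a union bound, with probability at least $3/4$,

$$\min_{E\in\mathcal E}\operatorname{dist}\big(K_j[u^{j-1}],E\big)\le4\kappa\qquad\text{for all }\|u\|\le1,\ 3\le j\le r. \tag{B.3}$$

Call a vector $z$ *negligible* if $\|z\|\le1$ and $\|\Pi_Ez\|\le\kappa$ for all $E\in\mathcal E$. For such $z$, (B.1) and (B.3) give $|z^\dagger K_j[u^{j-1}]|\le(B+4)\kappa$ on the unit ball. Integrating $\nabla k_j$ along a segment and using homogeneity,

$$|k_j(s+z)-k_j(s)|\le r2^r(B+4)\kappa\qquad\text{for }\|s\|\le1,\ z\text{ negligible}. \tag{B.4}$$

### B.3. Construction of the list

Let $\mathcal S$ be the family of sums of at most $\kappa^{-2}$ members of $\mathcal E$, including $\{0\}$. It has polynomial size, and its members have dimension at most $B^2/\kappa^4$.

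Draw a uniformly random unit vector $y$. If $\dim S\le\kappa^2p/4$, concentration on the sphere gives $\Pr\{\|\Pi_Sy\|>\kappa\}\le e^{-c_1\kappa^2p}$, with $c_1>0$ universal. Hence, for $p$ above a constant $p_0(r,B,\kappa)$, with probability at least $3/4$,

$$\|\Pi_Sy\|\le\kappa\qquad\text{for all }S\in\mathcal S. \tag{B.5}$$

For $p\le p_0$, the algorithm simply returns a $\kappa$-net of the sphere, which has bounded size.

Otherwise, for each $S\in\mathcal S$, take a $\kappa$-net of the unit ball of $S$. For each net point $s'$, add to the list the normalization $w$ of

$$w_0=s'+\sqrt{1-\|s'\|^2}\;y .$$

The list has polynomial size.

Assume (B.3) and (B.5), and let $v$ be any unit vector. Start with $S=\{0\}$. While $z=v-\Pi_Sv$ is not negligible, add to $S$ a subspace $E\in\mathcal E$ with $\|\Pi_Ez\|>\kappa$. Each step increases $\|\Pi_Sv\|^2$ by $\|\Pi_{S+E}z\|^2>\kappa^2$. The process therefore stops at some $S\in\mathcal S$.

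Let $s=\Pi_Sv$, and let $s'$ be a net point within $\kappa$ of $s$. Consider the chain

$$v,\quad s,\quad s',\quad w_0,\quad w .$$

The differences $v-s$ and $w_0-s'$ are negligible, so (B.4) applies to them. Also, $\|s-s'\|\le\kappa$, and $\|w_0-w\|\le2\kappa$ by (B.5). On the ball of radius 2, $k_j$ is $r2^rB$-Lipschitz. Consequently,

$$|k_j(v)-k_j(w)|\le C(r,B)\,\kappa,\qquad 3\le j\le r.$$

The same bound holds for the net used when $p\le p_0$.

The first two cumulants are 0 and 1 for both unit vectors. Moments are fixed polynomials in the cumulants, which are bounded by $B$. Choosing $\kappa$ small enough in terms of $r,B,\varepsilon$ completes the proof. ∎

## Appendix C. Proof of Theorem 2

We prove (5) with $1+O(\varepsilon)$ in place of $1+\varepsilon$, for $\varepsilon\le1/3$. Rescaling $\varepsilon$ gives the theorem.

### C.1. Choice of the constants

Take $\eta'$ from (F4) and set

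$$\eta=\frac{\alpha\eta'}6,\qquad \Lambda=\frac{4C_0}{\alpha^3\eta},\qquad \theta=\Big(\frac\eta3\Big)^4,\qquad \delta=\frac{\varepsilon\theta}{10}.$$

Let $\mathcal M$ be the set of laws $\nu=P_1\nu_1+P_2\nu_2$ on $\mathbb R$ with $P_i\ge\alpha$ and variance at most 2, where each $\nu_i$ is even and log-concave or is the point mass at 0. By (F1), these laws have uniformly exponential tails. Log-concavity, with point masses allowed, is preserved under weak limits. Thus $\mathcal M$ is weakly compact, and the moments are continuous on it and separate its points.

Put $Q=[u_\alpha\sqrt{\delta/2},\,u_{1-\alpha}]$ and

$$\tilde L(\nu)=\max\{s\in[0,2]:\ \mathrm E_\nu\psi_q\le\Phi(q,s)\text{ for all }q\in Q\}.$$

Laws in $\mathcal M$ have no atoms away from 0, so $\mathrm E_\nu\psi_q$ is jointly continuous on $Q\times\mathcal M$. As $\Phi$ is continuous and strictly decreasing in $s$, and $Q$ is compact, $\tilde L$ is continuous.

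Let $s_i$ be the variance of $\nu_i$. Inequalities (A.3) and (A.4) remain valid for point masses. For $\delta\le s\le2$, the value of $q$ used in (A.4) lies in $Q$. Therefore

$$\min_is_i\le\tilde L(\nu)\le\delta+\min_i\frac{s_i}{\lambda_*(P_i)}. \tag{C.1}$$

By the Stone-Weierstrass theorem, there are $r\ge3$ and a polynomial $F$ in the first $r$ moments with $|F-\tilde L|\le\delta$ on $\mathcal M$. Choose $\delta_1>0$ so that changing each of these moments by at most $\delta_1$, starting from a law in $\mathcal M$, changes $F$ by at most $\delta$. Theorem 4 is used with accuracy $\delta_1/2$.

### C.2. The sample

By (F2), polynomials of degree at most $r$ satisfy $\mathrm Eg^4\le(C_r/\alpha)(\mathrm Eg^2)^2$ under the mixture. Take an orthonormal basis of these polynomials. It has $n\le(p+1)^r$ elements.

Each entry of the empirical Gram matrix is unbiased and has variance at most $C_r/(\alpha N)$. Appending the negatives preserves both properties, since $X$ is symmetric. For $N\ge100\,C_rn^2/(\alpha\zeta^2)$, Markov's inequality for the squared Frobenius error gives, with probability at least $0.99$,

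$$|\hat{\mathrm E}gh-\mathrm Egh|\le\zeta\,(\mathrm Eg^2\,\mathrm Eh^2)^{1/2}\qquad\text{for all }g,h\text{ of degree at most }r. \tag{C.2}$$

This event is invariant under linear changes of coordinates. Assume it, with a constant $\zeta\le\min(\varepsilon,\alpha/4)$.

From now on we work in the sample-whitened coordinates. There,

$$(1-\zeta)\Sigma\preceq I\preceq(1+\zeta)\Sigma. \tag{C.3}$$

The law of every unit projection therefore belongs to $\mathcal M$. By (C.2) with $h=1$, for a small enough constant $\zeta$ its first $r$ empirical moments are within $\delta_1/2$ of the true ones.

Write $s_i(w)=w^\dagger\Sigma_iw$, and let $\lambda'_{i,m}$ be the $m$th smallest eigenvalue of $\Sigma_i$. By (C.3), for unit $w$ these agree with $\sigma_i^2(w)$ and $\lambda_{i,m}$ up to factors $1+O(\varepsilon)$. It suffices to prove the result for them. Put

$$t_m=\min_i\frac{\lambda'_{i,m}}{\lambda_*(P_i)} .$$

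### C.3. If Step 1 forms two cells

By (C.2), the maximizer satisfies $\operatorname{Var}f\ge(\Lambda/2)\,\mathrm E\|\nabla f\|^2$. Scale it so that $\operatorname{Var}f=1$. Since $\Sigma_i\preceq(2/\alpha)I$, (F3) gives

$$\sum_iP_i\operatorname{Var}(f\mid\mathcal C_i)\le\frac{4C_0}{\alpha\Lambda}=\alpha^2\eta .$$

The class means $a_1,a_2$ of $f$ thus satisfy $P_1P_2(a_1-a_2)^2\ge1/2$. They lie on opposite sides of $\mathrm Ef$, each at distance at least $\sqrt2\,\alpha$.

Also, $|\hat{\mathrm E}f-\mathrm Ef|\le\zeta\le\alpha/4$. Each class mean is therefore at distance at least $\alpha$ from the threshold. By Chebyshev's inequality, the two cells classify with error probability at most $\eta$, up to exchanging their names.

### C.4. If Step 2 is reached

The empirical law satisfies (6), and so does its projection onto any subspace. With probability at least $0.99$, all $p$ merged lists have the property in Theorem 4.

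The subspace $V_m$ has codimension $m-1$. By the Courant-Fischer theorem, it contains a unit vector $v$ with $\min_is_i(v)/\lambda_*(P_i)\le t_m$. Some listed vector has its first $r$ empirical moments within $\delta_1$ of the true moments of $v^\dagger X$. Using (C.1) and the choice of $F$, we obtain

$$\hat F(w_m)\le t_m+3\delta,\qquad \min_is_i(w_m)\le\hat F(w_m)+2\delta. \tag{C.4}$$

Suppose $\hat F(w_1)>\theta$. Then $t_m\ge t_1>\theta-3\delta\ge\theta/2$ for every $m$. Hence

$$\min_is_i(w_m)\le t_m+5\delta\le(1+\varepsilon)t_m,$$

as required.

Suppose instead that $\hat F(w_1)\le\theta$. Along $w_1$, one class has variance at most $2\theta$. By (C.3), the other has variance at least $1/2$. The first class leaves the slab $|w_1^\dagger x|\le\theta^{1/4}$ with probability at most $2\sqrt\theta$, by Chebyshev's inequality. The second enters it with probability at most $3\theta^{1/4}$, by (F1). Again the cells classify with error probability at most $\eta$.

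### C.5. If Step 4 is reached

Each cell has probability at least $\alpha-\eta\ge\alpha/2$. Conditionally on a cell, the wrong class has probability at most $2\eta/\alpha$. The right class loses at most a fraction $\eta/\alpha$ of its mass to the other cell. The conditional law is therefore within $3\eta/\alpha=\eta'/2$ of that class in total variation.

By coupling, a large fresh sample from each cell is, with probability at least $0.99$, a sample of its class with at most a fraction $\eta'$ replaced. Fact (F4) gives

$$(1-\varepsilon)\Sigma_i\preceq\hat\Sigma_i\preceq(1+\varepsilon)\Sigma_i,\qquad i=1,2.$$

Applying the Courant-Fischer theorem in $V_m$ once more,

$$\min_is_i(w_m)\le\frac{1+\varepsilon}{1-\varepsilon}\,\min_i\lambda'_{i,m}. \tag{C.5}$$

This implies (5), since $\lambda_*<1$. The failure probabilities add up to less than $0.1$, and every step has polynomial cost.

Finally, let $\lambda_0=\theta\lambda_*(\alpha)/4$. If $\min_i\lambda_{i,1}\le\lambda_0$, then $t_1\le\theta/2$. Should Step 2 be reached, (C.4) gives $\hat F(w_1)\le\theta$. The algorithm therefore ends in Step 4, and (C.5) proves the last assertion of the theorem. ∎
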